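# A direct proof that monotone concepts are learnable from partial observations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Partial observability; Masking process; Autodidactic learning; Probably approximately correct; Monotone formulas

## Abstract

A learner that sees only parts of its examples may still hope to find a rule that seldom contradicts what it sees. Michael proved that this is possible, however the hidden parts are chosen, for classes of monotone formulas that are PAC learnable by monotone formulas. His theorem extends to the read-once and other "shallow" classes obtained from these by substitution.

We prove the general theorem with one simulation of the PAC learner. The proof needs no theory of reductions, no intermediate masking process, and no exception for the tautology. It also assumes less: only the concepts must be monotone, and only the hypotheses must use disjoint sub-formulas. In particular, every PAC learnable class of monotone formulas is learnable from partial observations, whatever hypotheses its learner uses.

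We also obtain Michael's two hardness theorems, for parities and for decision lists, from a single set of observations. The same set shows that neither remaining assumption can be dropped, unless RP = NP.

## 1. Introduction

An agent that learns from its own sensors has no control over which attributes they reveal. Even the attribute it wants to predict may be missing. Michael's autodidactic model [10,11] extends Probably Approximately Correct (PAC) learning [15] to this situation. Its main learnability theorem says that missing information is no obstacle for monotone formulas, or for monotone combinations of sub-formulas over disjoint sets of attributes [11, Corollaries 4.4 and 4.7]. Our purpose is to give a simpler proof of that theorem.

Section 2 sets up the model, and recalls why a rule that seldom contradicts observations also recovers hidden values. Section 3 describes the earlier proof and identifies the ideas that we borrow.

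Section 4 proves the theorem, using only the definitions of Section 2.1. The argument turns each labelled observation into one complete example. Monotonicity of the concept makes that example correctly labelled. Disjointness in the hypothesis makes a correct answer on that example enough to avoid contradicting the observation.

Section 5 shortens the accompanying hardness proofs and shows that both conditions are needed. Section 6 closes with a question that remains.

## 2. The autodidactic model

The model and the result in this section are from [11].

### 2.1. Observations and consistency

Fix a set $\mathcal A$ of Boolean attributes and a *target attribute* $x_t\in\mathcal A$. An *example* is a vector $\mathtt{exm}\in\{0,1\}^{\mathcal A}$, and an *observation* is a vector $\mathtt{obs}\in\{0,1,*\}^{\mathcal A}$. A *completion* of $\mathtt{obs}$ is an example obtained by replacing each $*$ with a bit. A *masking process* $\mathtt{mask}$ is any randomized map that sends each example to an observation of which it is a completion.

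For a formula $\varphi$, put $\mathtt{val}(\varphi\mid\mathtt{obs})=b$ if $\varphi$ has value $b$ on all completions of $\mathtt{obs}$. If $\varphi$ takes both values on them, put $\mathtt{val}(\varphi\mid\mathtt{obs})=*$.

Call $\mathtt{obs}$ *labelled* if $\mathtt{obs}[t]\ne *$, and call $\mathtt{obs}[t]$ its *label*. A formula $\varphi$ *conflicts* with $\mathtt{obs}$ if $\mathtt{obs}$ has a label $b$ and $\mathtt{val}(\varphi\mid\mathtt{obs})=1-b$. Equivalently, no completion makes $\varphi$ equal to the label. Given a distribution $\mathcal D$ over examples, $\varphi$ is *$(1-\varepsilon)$-consistent* if it conflicts with an observation drawn from $\mathtt{mask}(\mathcal D)$ with probability at most $\varepsilon$.

**Definition 2.1** *(Consistent learnability).* Let $\mathcal C$ and $\mathcal H$ be classes of formulas over $\mathcal A\setminus\{x_t\}$. The class $\mathcal C$ is ***consistently learnable by*** $\mathcal H$ if some algorithm with outputs in $\mathcal H$ has the following guarantee. Take any $c\in\mathcal C$, any distribution $\mathcal D$ under which $\mathtt{exm}[t]=c(\mathtt{exm})$ always holds, any masking process, and any $\varepsilon,\delta\in(0,1]$. Given $\varepsilon$, $\delta$ and independent draws from $\mathtt{mask}(\mathcal D)$, the algorithm runs in time polynomial in $|\mathcal A|$, $\mathit{size}(c)$, $1/\varepsilon$ and $1/\delta$. With probability at least $1-\delta$, its output is $(1-\varepsilon)$-consistent.

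Requiring this guarantee only for the identity masking process gives *PAC learnability*. Learning is *proper* when $\mathcal H=\mathcal C$.

### 2.2. Why consistency suffices

Say that $\varphi$ *errs* on an observation $\mathtt{obs}$ of $\mathtt{exm}$ if $\mathtt{val}(\varphi\mid\mathtt{obs})=1-\mathtt{exm}[t]$. It is *$(1-\varepsilon)$-accurate* if it errs with probability at most $\varepsilon$.

A masking process is *$(1-\eta)$-concealing* for a class $\mathcal F$ if $\eta$ is the minimum, over all $\varphi\in\mathcal F$ and all examples, of the probability that the observation is labelled given that $\varphi$ errs. This probability is taken to be $1$ when $\varphi$ never errs on the example.

**Theorem 2.1** *(Accuracy from consistency [11, Theorem 2.2]). Let the masking process be $(1-\eta)$-concealing for $\mathcal F$. If $\eta>0$, then under every distribution each $(1-\eta\varepsilon)$-consistent formula in $\mathcal F$ is $(1-\varepsilon)$-accurate. For some distribution and some formula in $\mathcal F$, the converse implication holds for every $\varepsilon$, even if $\eta=0$.*

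**Proof.** A conflict is exactly an error on a labelled observation. Hence $\Pr[\text{conflict}]\ge\eta\Pr[\text{error}]$ for each fixed formula and example, with equality for a pair that attains the minimum. Averaging over examples gives the first claim. The point mass on the minimizing example gives the second. □

## 3. Discussion and earlier work

### 3.1. The earlier proof

The only earlier proofs of the learnability theorem known to us are those in [11] and its preliminary version [10]. The argument in [11] has four parts.

1. Reductions between learning tasks are defined and shown to preserve learnability (Theorem 4.2 there).
2. A shallow task is reduced to a monotone task that still has partial observations. This requires a new distribution and a new masking process (Theorem 4.6).
3. The monotone task is reduced to PAC learning, by a case analysis of three-valued evaluation that assumes monotone concepts and monotone hypotheses (Theorem 4.3).
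4. The third step turns unlabelled observations into the all-zero negative example, so it excludes the tautology. A separate sampling test covers that concept.

We keep two of Michael's ideas: unknown values are replaced by the label, and completions of disjoint sub-formulas can be merged. We apply both directly to the original observation, and prove just one implication for the concept and one for the hypothesis. This removes the intermediate task and the reductions that connect it to the other two.

For unlabelled observations we repeat a labelled one that has already been seen. Its label is correct for every target concept, so the fourth part disappears.

### 3.2. Other sources

Boros, Ibaraki and Makino [3,4] studied the finite-sample problem of finding a function that conflicts with no given observation. They solved it in polynomial time for monotone functions, as we recall by the same rule of replacing unknown bits with the label. They also treated threshold functions, and we claim no priority for the hardness of that finite-sample problem. The merging of completions is the Boolean form of a familiar fact about interval arithmetic: it is exact when each variable is used once [12].

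In Section 5, the passage from finite samples to learning is that of Pitt and Valiant [13]. The encoding of set splitting by the origin and indicator vectors follows Blum and Rivest [1].

Among recent work, Ge and Juba [6] carry Theorem 2.1 over to first-order clauses. Kou, Wang and Meka [8] study randomly erased training examples with fully visible test inputs, which is a different learning goal from consistency.

## 4. Learnability results

Suppose that the target concept is monotone and that we observe $(1,*,0,*)$ with label $1$. Whatever the hidden bits were, the completion $(1,1,0,1)$ is a positive example. Any hypothesis that accepts this completion avoids a conflict with the observation, and it need not be monotone to do so. The general proof applies this reasoning to the values of sub-formulas.

### 4.1. Learnability through one simulation

**Definition 4.1** *(Substitution and separation).* A list $\Psi=(\psi_1,\dots,\psi_m)$ of formulas over $\mathcal A$ is ***efficient*** if the list can be produced, and each $\mathtt{val}(\psi_j\mid\mathtt{obs})$ computed, in time polynomial in $|\mathcal A|$. For a formula $\varphi'$ over new variables $y_1,\dots,y_m$, let $\varphi'\circ\Psi$ be the result of writing $\psi_j$ in place of each $y_j$. The formula $\varphi'$ is ***separated*** if $\psi_i$ and $\psi_j$ share no attribute whenever $y_i$ and $y_j$ are distinct variables that occur in $\varphi'$.

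**Theorem 4.1** *(Monotone concepts and separated hypotheses). Let $\mathcal C,\mathcal H$ be classes of formulas over $\mathcal A\setminus\{x_t\}$. Let $\Psi$ be an efficient list, and let $\mathcal C',\mathcal H'$ be classes of formulas over $y_1,\dots,y_m$ such that:*

(i) *every $c\in\mathcal C$ is equivalent to $c'\circ\Psi$ for some monotone $c'\in\mathcal C'$ of size polynomial in $|\mathcal A|$ and $\mathit{size}(c)$;*

(ii) *every $h'\in\mathcal H'$ is separated, and $h'\circ\Psi\in\mathcal H$.*

*If $\mathcal C'$ is PAC learnable by $\mathcal H'$, then $\mathcal C$ is consistently learnable by $\mathcal H$.*

**Proof.** Fix $c$, $\mathcal D$ and $\mathtt{mask}$, and take $c'$ as in (i). To an observation $\mathtt{obs}$ with label $b$ associate the *pair* $(z,b)$, where

$$
z_j=\begin{cases} b & \text{if } \psi_j \text{ has value } b \text{ on some completion of } \mathtt{obs},\\ 1-b & \text{otherwise.}\end{cases}
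$$

Thus $z_j$ is $\mathtt{val}(\psi_j\mid\mathtt{obs})$ with $*$ replaced by $b$, and $z$ is computable in polynomial time. The pair has two properties.

(a) *If $\mathtt{obs}$ is drawn from $\mathtt{mask}(\mathcal D)$, then $c'(z)=b$.* The underlying example $\mathtt{exm}$ is a completion of $\mathtt{obs}$, so $z_j=b$ whenever $\psi_j(\mathtt{exm})=b$. Hence $z\ge\Psi(\mathtt{exm})$ coordinatewise if $b=1$, and $z\le\Psi(\mathtt{exm})$ if $b=0$. Since $c'(\Psi(\mathtt{exm}))=b$ and $c'$ is monotone, $c'(z)=b$.

(b) *If $h'\in\mathcal H'$ and $h'(z)=b$, then $h'\circ\Psi$ does not conflict with $\mathtt{obs}$.* For each $y_j$ in $h'$, choose a completion on which $\psi_j$ has value $z_j$. These $\psi_j$ read disjoint sets of attributes, so a single completion gives all of them the chosen values. On that completion, $h'\circ\Psi$ has value $h'(z)=b$.

Let $\mathcal L'$ be the PAC learner. The consistent learner is as follows.

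> Draw $\lceil\varepsilon^{-1}\ln(2/\delta)\rceil$ observations. If none is labelled, return any member of $\mathcal H$. Otherwise, store the pair of the first labelled one and run $\mathcal L'$ with parameters $\varepsilon$ and $\delta/2$. For each example it requests, draw a fresh observation. Supply that observation's pair if it is labelled, and the stored pair if it is not. When $\mathcal L'$ returns $h'$, return $h'\circ\Psi$.

Conditioned on the stored pair, $\mathcal L'$ receives independent examples from one fixed distribution. By (a), all of them are labelled by $c'$. So the algorithm runs in polynomial time, and with probability at least $1-\delta/2$ the formula $h'$ has error at most $\varepsilon$ on that distribution. By (b), whenever a fresh observation conflicts with $h'\circ\Psi$, it supplies a pair that $h'$ misclassifies. The conflict probability is then also at most $\varepsilon$.

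It remains to account for the case where no pair is stored. If observations are labelled with probability at most $\varepsilon$, every hypothesis is $(1-\varepsilon)$-consistent. Otherwise, this case has probability at most $(1-\varepsilon)^{\lceil\varepsilon^{-1}\ln(2/\delta)\rceil}\le\delta/2$. The total failure probability is at most $\delta$. □

The fallback member of $\mathcal H$ need not be supplied in advance. Run $\mathcal L'$ in parallel on the two constant oracles $(0^m,0)$ and $(0^m,1)$, and substitute $\Psi$ into the first output. One of these oracles agrees with $c'$, so an output arrives in polynomial time.

### 4.2. Monotone and shallow classes

**Corollary 4.2** *(Monotone classes). If a class $\mathcal C$ of monotone formulas is PAC learnable by any class $\mathcal H$, then it is consistently learnable by $\mathcal H$.*

**Proof.** Let $\Psi$ list the non-target attributes. Every formula is then separated. □

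This is [11, Corollary 4.4] without its requirement that $\mathcal H$ be monotone. If $\mathcal C$ excludes the tautology, the fixed pair $(0^m,0)$ may serve as the stored pair. Properties (a) and (b) then also give the reduction asserted in [11, Theorem 4.3].

The general form of Michael's theorem uses the following notion [11, Definitions 4.4 and 4.5], stated here in our notation. The task $(\mathcal C,\mathcal H)$ is *moderately shallow* for $(\mathcal C',\mathcal H')$ if there is an efficient list $\Psi$ for which all members of $\mathcal C'\cup\mathcal H'$ are separated, and substitution maps $\mathcal C'$ onto $\mathcal C$ and $\mathcal H'$ onto $\mathcal H$. Our $\Psi$ is his set of substitutions, less the one that renames the target attribute.

**Corollary 4.3** *(Shallow classes [11, Corollary 4.7]). Let $(\mathcal C,\mathcal H)$ be moderately shallow for $(\mathcal C',\mathcal H')$, where $\mathcal C'$ and $\mathcal H'$ consist of monotone formulas. If $\mathcal C'$ is PAC learnable by $\mathcal H'$, then $\mathcal C$ is consistently learnable by $\mathcal H$.*

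**Proof.** Condition (ii) is part of the definition. Condition (i) holds because $c'$ arises from $c$ by shrinking sub-formulas to variables. □

Neither the monotonicity of $\mathcal H'$ nor the separation of $\mathcal C'$ was used.

The read-once case arises when $\Psi$ lists all literals. Renaming the literals of a read-once formula over $\wedge$ and $\vee$ gives a monotone, separated formula. Here, as in the formal statement in [11], PAC learnability is assumed of the renamed classes. Assuming it only of the original classes would not suffice, as the decision lists of Theorem 5.3 show.

## 5. Hardness results

Say that a formula *fits* a set of observations if it conflicts with none of them. We begin with the usual link between fitting and proper learning.

**Theorem 5.1** *(From fitting to learning). Let $\mathcal C$ be a class whose formulas can be recognized, and evaluated on examples, in polynomial time. Suppose that each instance of some NP-complete problem can be mapped in polynomial time to a non-empty set $\mathcal O$ of labelled observations, each with at most three entries $*$, so that:*

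(i) *for a yes-instance, some $c\in\mathcal C$ of polynomial size fits $\mathcal O$;*

(ii) *for a no-instance, no member of $\mathcal C$ fits $\mathcal O$.*

*Then $\mathcal C$ is not properly consistently learnable, unless* RP = NP.

**Proof.** Run a supposed learner on uniform draws from $\mathcal O$, with $\delta=1/3$ and $\varepsilon=1/(2|\mathcal O|)$. Stop it at the polynomial time bound for a concept of the size allowed in (i). Accept if it has returned a member of $\mathcal C$ that fits $\mathcal O$. This test takes at most eight evaluations per observation, and no-instances are never accepted.

For a yes-instance, choose for each observation a completion on which $c$ equals the label. Let $\mathcal D$ be the distribution of the completion chosen for a uniform observation. Let $\mathtt{mask}$ be the conditional distribution of the observation given that completion, and the identity outside the support of $\mathcal D$. Then $\mathtt{mask}(\mathcal D)$ is uniform on $\mathcal O$, so the learner's guarantee applies. Since $\varepsilon<1/|\mathcal O|$, its output fits $\mathcal O$ with probability at least $2/3$. □

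We use two standard NP-complete problems. The input to each is a family $\mathcal T$ of subsets of $\{1,\dots,n\}$.

- *Positive 1-in-3 SAT* [14; 5, LO4]. Every $T\in\mathcal T$ has three elements. Does some set meet every $T$ in exactly one element?
- *Set splitting* [9; 5, SP4]. Every $T\in\mathcal T$ has at most three elements. Is there a set $S$ such that every $T$ has an element in $S$ and an element outside $S$?

One construction serves both. Take non-target attributes $x_1,\dots,x_n$. Let $v_T$ be the vector with value $v$ on $T$ and $0$ elsewhere, and write the label after a semicolon. Put

$$
\mathcal O(\mathcal T)=\{(0^n;0)\}\cup\{(1_T;0),\ (*_T;1)\ :\ T\in\mathcal T\}.
$$

### 5.1. Hardness for parities

**Theorem 5.2** *(Parities [11, Theorem 5.2]). Parities are not properly consistently learnable, unless* RP = NP.

**Proof.** Let $\mathcal T$ be a family of triples. The parity $\bigoplus_{i\in S}x_i$ always fits $(0^n;0)$. It fits $(1_T;0)$ exactly when $|S\cap T|$ is even, and $(*_T;1)$ exactly when $S\cap T\ne\emptyset$. So it fits $\mathcal O(\mathcal T)$ exactly when $|S\cap T|=2$ for every $T$. This says that the complement of $S$ meets every $T$ in one element. Apply Theorem 5.1. □

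### 5.2. Hardness for decision lists and thresholds

A *monotone-term 1-decision list* is a sequence of rules "if $x_i=1$, output $b$", followed by a default output. The first applicable rule decides. A *linear threshold* is a formula $\sum_i w_ix_i\ge\theta$ with integer coefficients of either sign. Equivalently, it is a threshold of literals with non-negative weights.

Both kinds of formula are *unate*: in each attribute they are either non-decreasing or non-increasing. For a threshold, the sign of $w_i$ gives the direction. For a list, raising $x_i$ can change the output only to the value of the first rule that tests $x_i$.

**Theorem 5.3** *(Decision lists [11, Theorem 5.3] and thresholds). Neither monotone-term 1-decision lists nor linear thresholds are properly consistently learnable, unless* RP = NP.

**Proof.** Suppose that $S$ splits $\mathcal T$. Form the list that first outputs $0$ on each $x_i$ with $i\notin S$, then outputs $1$ on each $x_i$ with $i\in S$, and has default $0$. Form also the threshold

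$$\sum_{i\in S}x_i-2\sum_{i\notin S}x_i\ge1.$$

Both have value $0$ on $0^n$ and on every $1_T$. Both have value $1$ on $1_{\{i\}}$ for $i\in S\cap T$, which is a completion of $*_T$. So both fit $\mathcal O(\mathcal T)$.

Conversely, let a unate formula $h$ fit $\mathcal O(\mathcal T)$, and let $S$ index the attributes in which it is non-decreasing. Over the completions of $*_T$, the formula $h$ attains its maximum at $1_T$ if $T\subseteq S$, and at $0^n$ if $T\cap S=\emptyset$. In either case that maximum is $0$, which is a conflict with $(*_T;1)$. Hence $S$ splits $\mathcal T$. Apply Theorem 5.1. □

As in [11], these observations hide at most three attributes and never hide the target.

### 5.3. Both conditions are needed

Assume that RP ≠ NP. Parities are properly PAC learnable [7], and they are separated when $\Psi$ lists the attributes. By Theorem 5.2, monotonicity cannot be deleted from condition (i) of Theorem 4.1.

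Thresholds with non-negative weights are monotone, and they are properly PAC learnable by linear programming [2]. Substituting literals into them yields all linear thresholds. By Theorem 5.3, separation cannot be deleted from condition (ii).

This also calls for a correction. Linear thresholds over literals are listed as properly consistently learnable in [11, Corollary 4.8], and that entry cannot hold unless RP = NP. The general theorem does not apply to it, because the PAC learner may put weight on both a literal and its negation. The result for monotone thresholds is unaffected. We make no claim about the other entries of that corollary.

## 6. Outlook

The proof of Theorem 4.1 uses separation only to obtain one completion on which all the relevant sub-formulas take their prescribed values. Section 5 shows that some condition of this kind is needed. It would be useful to know which patterns of overlap between sub-formulas still permit learning. The general 2-CNF formulas, about which Michael asks in [11], are a natural first case.
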